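# Minimax-Optimal Dynamic Regret for Distributed Online Min-Max Load Balancing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the online division of a workload among $N$ workers, where each round costs as much as its slowest worker. The local costs are non-decreasing and $L$-Lipschitz, need not be convex, and can be evaluated and inverted by their owners after each round. The dynamic regret bound of Wang and Liang for this problem grows linearly in the horizon $T$, even when the optimal allocation never moves. We give an algorithm, Certified Online Release with Adaptive Load-sharing (CORAL), whose expected dynamic regret is $O(L\min\{T/N,\ \log N+\sqrt N P_T\})$. Here $P_T$ is the Euclidean length of the shortest path through the per-round minimizers. CORAL uses no gradients, projections or tuning, and each worker exchanges a constant number of scalars per round. A deterministic version has the same bound with constant amortized communication. We prove a matching lower bound for all randomized algorithms, including centralized ones, and obtain matching bounds for every $\ell_p$ path length. When the minimizers are unique, a variant with one projection per round has expected regret $O(L(1+P_T))$, independent of $N$.**

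## I. Introduction

A synchronous parallel computation advances at the pace of its slowest worker, called the straggler. When processing speeds and link delays fluctuate, the work has to be divided before the costs are known. The natural performance measure is then the dynamic regret, which is the total cost in excess of the best division for each round.

Wang and Liang [1] formulated this problem for non-decreasing, $L$-Lipschitz local costs. Their algorithm, DOLBIE, needs neither gradients nor projections and sends $O(N)$ scalars per round. Their main theorem bounds its dynamic regret by

$$
\sqrt{TL^2\Big(\frac{1+P_T}{\alpha_T}+\sum_{t=1}^T\Big(\frac{N-1}{4}+\frac{N\alpha_t}{2}\Big)\Big)}, \tag{1}
$$

where the $\alpha_t$ are step sizes and $P_T$ is the Euclidean path length of any chosen sequence of minimizers. This expression is always at least $LT\sqrt{N-1}/2$. It therefore does not show that the average regret vanishes, even in a static system.

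There are three obstacles to an optimal bound. First, the load removed in a round should be comparable to that round's regret, which no worker knows. Second, a round can have many minimizers, so it need not reveal who should receive the load. Third, both decisions must be made with very few messages.

CORAL addresses these obstacles by moving load only when it is certified to be excessive under *every* minimizer of the round. Our contributions, all for non-decreasing $L$-Lipschitz costs, are as follows.

- We give a randomized procedure that finds, in expectation, certified excess load of at least $1/(8L)$ times the current regret. It uses a constant number of scalars per worker and does not know $L$.
- We prove that CORAL has expected dynamic regret at most $60L\min\{T/N,\ \ln(N+1)+2\sqrt N P_T\}$. The same algorithm satisfies a corresponding bound for every $\ell_p$ path length. A deterministic version satisfies these bounds with constant amortized communication per worker (Theorem 1).
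- We show that these bounds are optimal up to an absolute constant, for all $N\ge2$, $T$, $p$ and path-length budgets. The hard instances have affine, strictly increasing local costs (Theorem 2).
- If every round has a unique minimizer, we obtain expected regret at most $128L(1+P_T)$. This uses a constant number of scalars per worker and one projection per round (Theorem 3).

Section II reviews earlier work, and Section III defines the problem. Section IV describes CORAL, and Section V proves the upper and lower bounds. Section VI treats unique minimizers, and Section VII concludes.

## II. Related Work

### A. Online Min-Max Optimization

Our model is that of [1]. For the companion problem with decreasing costs, the same authors report dynamic regret $O(T^{3/4}(1+P_T)^{1/4})$ for their algorithm DORA [2]. We adopt from these papers the idea of asking each worker how much load it could carry at a given cost level. They ask at the straggler's cost, whereas we ask at a lower, randomly sampled level.

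### B. Dynamic Regret

Dynamic regret $O(\sqrt{T(1+P_T)})$ is known for convex costs [3] and for weakly pseudo-convex costs [4]. In the present problem, Theorem 1 implies this rate with an additional factor $N^{-1/4}$. It also gives a bound with no dependence on $T$.

Yang et al. [5] note that playing an exact minimizer of the previous cost has regret $O(L(1+V_T))$, where $V_T$ is the length of the *longest* path through the minimizers. This requires solving every round exactly, and $V_T$ can be linear in $T$ when the shortest path has length zero. Theorem 2 shows that a dimension-free bound is impossible for the shortest path. For unique minimizers the two lengths agree, and Theorem 3 attains the rate of [5] without solving the rounds.

### C. Competitive Allocation and Sampling

The closest technique is that of Bansal and Coester [6]. They give an $O(\log N)$-competitive algorithm for allocating a resource under convex costs and $\ell_1$ movement costs. Our redistribution rule (3) is a discrete-time form of their rule for uniform metrics, and our factor $\log N$ for $p=1$ is the counterpart of their ratio.

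Converting an $\ell_1$ guarantee of that kind to Euclidean path length gives the factor $\sqrt N\log N$. We analyze the rule with a different potential, which yields $\sqrt N$ and the optimal order for every $p$. We also have to discover how much load to move, which in [6] is supplied by the request.

Sampling by independent exponential variables is a standard device; see Cohen [7]. Our deterministic version resembles the interval searches used to track a moving scalar [8]. Our lower bound adapts the coupon-collector argument for metrical task systems [9].

## III. Motivation and Problem Formulation

### A. Example: Batch Size Tuning

In the distributed learning application of [1], a worker given a fraction $x$ of the batch has latency $a_{i,t}x+b_{i,t}$. The two terms represent computation and communication.

Suppose that one link is so slow that its delay $b_{i,t}$ exceeds every other worker's possible latency. Then every allocation that gives this worker no samples is optimal. Thus minimizers can be far from unique, even for strictly increasing affine costs. Such a round shows who should lose load but not who should gain it.

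### B. General Problem Formulation

There are $N\ge2$ workers and $T$ rounds. In round $t$ the algorithm chooses $\boldsymbol x_t$ in the simplex

$$
\mathcal F=\Big\{\boldsymbol x\in\mathbb R^N:\ x_i\ge0,\ \sum_i x_i=1\Big\}.
$$

Worker $i$ then learns a continuous, non-decreasing function $f_{i,t}:[0,1]\to\mathbb R$. The system pays $f_t(\boldsymbol x_t)=\max_i f_{i,t}(x_{i,t})$.

As in [1], a worker can evaluate and invert its own function once the round is over, and we treat these operations as exact. The functions of round $t$ may depend on the history up to and including $\boldsymbol x_t$, but not on the algorithm's later random draws.

We write $l_t^*=\min_{\mathcal F}f_t$ and $r_t=f_t(\boldsymbol x_t)-l_t^*$. Within a fixed round we drop the index $t$ and put $l_i=f_i(x_i)$. We let $s$ be a worker with the largest $l_i$, and $m$ a worker with the smallest. Finally, $(y)_+=\max\{y,0\}$.

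## IV. Certified Online Release with Adaptive Load-Sharing

### A. Capacities and Probes

For a cost level $\lambda$, define the capacities

$$
c_i^{\le}(\lambda)=\sup\{y\in[0,1]:f_i(y)\le\lambda\},\qquad
c_i^{<}(\lambda)=\sup\{y\in[0,1]:f_i(y)<\lambda\},
$$

with $\sup\emptyset=-\infty$. In a *probe* at $\lambda$, the master announces $\lambda$ and every worker returns these two numbers. By Lemma 1 below, their sums tell the master whether $\lambda$ is below, equal to or above $l^*$.

A *release* is a vector $\boldsymbol d\ge0$, and its size is $\delta=\sum_i d_i$. It is *safe* if every minimizer $\boldsymbol u$ of the round satisfies $u_i\le x_i-d_i$ whenever $d_i>0$. In particular, a safe release has $\boldsymbol d\le\boldsymbol x$ and $\delta\le1$.

### B. Algorithm Design

*1) Randomized release.* If $l_m=l_s$, release nothing. Otherwise let

$$
\mu=\frac{l_s+l_m}{2},\qquad g=c_m^{\le}(\mu)-x_m. \tag{2}
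$$

If $g=0$, release nothing. Otherwise each worker draws an independent exponential variable $\xi_i$ of mean $g$ and reports $f_i((x_i-\xi_i)_+)$. The master probes the level

$$
\nu=\max\Big\{\mu,\ \max_i f_i\big((x_i-\xi_i)_+\big)\Big\}
$$

and sets

$$
d_i=\begin{cases}(x_i-c_i^{<}(\nu))_+ & \text{if }\nu>l^*,\\ (x_i-c_i^{\le}(\nu))_+ & \text{if }\nu=l^*,\\ 0 & \text{if }\nu<l^*.\end{cases}
$$

*2) Deterministic release.* This alternative keeps a scale $\theta$ between calls, initially $1$. A call first halves $\theta$ and sets $\boldsymbol d=\boldsymbol 0$. Then, while $\theta\le x_s$ and $f_s(x_s-\theta)>l^*$, it sets $d_s=\theta$ and doubles $\theta$. Each comparison with $l^*$ takes one probe.

*3) Redistribution.* CORAL keeps an allocation $\boldsymbol w\in\mathcal F$ and credits $\boldsymbol\rho\ge0$. Following [6], a worker gains credit by accepting load and loses credit by releasing it. Given a safe release from $\boldsymbol w$, compute

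$$
\begin{aligned}
&\rho_i^\circ=(\rho_i-2d_i)_+,\qquad S=\sum_i\rho_i^\circ,\qquad \pi_i=\frac1{2N}+\frac{\rho_i^\circ}{2S},\\
&w_i^+=w_i-d_i+\delta\pi_i,\qquad \rho_i^+=\rho_i^\circ+\delta\pi_i,
\end{aligned} \tag{3}
$$

with $\pi_i=1/N$ if $S=0$. Since $\boldsymbol d\le\boldsymbol w$ and $\sum_i\pi_i=1$, we have $\boldsymbol w^+\in\mathcal F$ without any projection.

*4) Fallback.* In a very volatile system the equal split is hard to beat. CORAL uses it unless the total load released so far is small relative to $t/N$.

> **Algorithm 1: CORAL**
>
> **Initialization:** $\boldsymbol w=(1/N,\dots,1/N)$, $\boldsymbol\rho=\boldsymbol 0$, $\Delta=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. If $1+\Delta>t/N$, play the equal split and go to the next round.
> 2. Otherwise the round is *active*. Play $\boldsymbol x_t=\boldsymbol w$.
> 3. Compute a release $\boldsymbol d$, using the same one of the two procedures in all rounds.
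> 4. Update $(\boldsymbol w,\boldsymbol\rho)$ by (3), and add $\delta$ to $\Delta$.

### C. Computation and Communication Complexity

With the randomized release, each worker sends at most four scalars per round: its cost, one sampled cost and two capacities. Worker $m$ also sends $g$. The master performs $O(N)$ operations and sends $O(N)$ scalars. These are the same orders as for DOLBIE.

With the deterministic release, the first $t$ rounds use at most $2t$ probes (Lemma 4), so the same orders hold on average.

Apart from $g$, each worker's update depends on the others only through a constant number of sums, maxima and minima per probe. The master can therefore be replaced by all-to-all messages, at a cost of $O(N^2)$ scalars per round, as in the fully-distributed version of DOLBIE.

## V. Dynamic Regret Analysis

The dynamic regret is $\mathrm{Reg}^{\mathrm d}_T=\sum_{t=1}^T r_t$. For $p\in[1,\infty]$, let

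$$
P_T^{(p)}=\min\Big\{\sum_{t=2}^T\|\boldsymbol u_t-\boldsymbol u_{t-1}\|_p:\ \boldsymbol u_t\in\arg\min_{\mathcal F}f_t\text{ for all }t\Big\}.
$$

From now on $P_T=P_T^{(2)}$, which is the most favorable choice in (1). With $1/p+1/q=1$, define

$$
\kappa_p=N^{1/q}\min\{q,\ \ln(N+1)\}.
$$

Thus $\kappa_1=\ln(N+1)$, $\kappa_2\le2\sqrt N$ and $\kappa_\infty=N$. We make the same regularity assumption as [1].

**Assumption 1.** *Every $f_{i,t}$ is $L$-Lipschitz on $[0,1]$, for some $L>0$.*

### A. Upper Bound

**Theorem 1.** *Consider the problem of Section III-B under Assumption 1. For every $T$ and every $p\in[1,\infty]$, CORAL with the randomized release satisfies*

$$
\mathbb E\big[\mathrm{Reg}^{\mathrm d}_T\big]\le60L\min\Big\{\frac TN,\ \ln(N+1)+\kappa_p\,\mathbb E\big[P_T^{(p)}\big]\Big\}.
$$

*With the deterministic release, the same inequality holds without expectations.*

*Proof.* Lemmas 1–4 bound the regret by the released load. Lemma 5 bounds the released load by the path length.

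**Lemma 1.** *Fix a round, a played point $\boldsymbol x\in\mathcal F$ and a minimizer $\boldsymbol u$.*

*i) $\lambda\ge l^*$ if and only if $\sum_i c_i^{\le}(\lambda)\ge1$. In that case $u_i\le c_i^{\le}(\lambda)$ for all $i$.*

*ii) $\lambda>l^*$ if and only if $\sum_i c_i^{<}(\lambda)>1$. In that case $u_i\le c_i^{<}(\lambda)$ for all $i$.*

*iii) $r\le Lx_s$ and $r\le l_s-l_m$.*

*iv) If $l_m<l_s$, then $g\ge r/(2L)$.*

***Proof of Lemma 1.*** If $\lambda\ge l^*$, then $f_i(u_i)\le\lambda$, so $u_i\le c_i^{\le}(\lambda)$ and the capacities sum to at least $1$. Conversely, if they sum to at least $1$, dividing them by their sum gives a feasible point of cost at most $\lambda$. This proves i).

If $\lambda>l^*$, then $u_i\le c_i^{<}(\lambda)$. By continuity the inequality is strict when $u_i<1$, which holds for some $i$ because $N\ge2$. Conversely, suppose that the strict capacities sum to more than $1$. Then all their defining sets are nonempty, so by continuity all of them are positive. Dividing by the sum strictly decreases each one and gives a feasible point of cost below $\lambda$. This proves ii).

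For iii), we have $l^*\ge f_s(0)\ge l_s-Lx_s$. Also $u_i\ge x_i$ for some $i$, so $l^*\ge l_i\ge l_m$.

For iv), if $c_m^{\le}(\mu)=1$, then $g=1-x_m\ge x_s\ge r/L$. Otherwise $f_m(x_m+g)=\mu$, so $Lg\ge\mu-l_m\ge r/2$. □

**Lemma 2.** *Let $I\subseteq\mathbb R$ be an interval unbounded above, let $M:I\to[0,\infty]$ be non-increasing, and let $b>0$. Suppose that a random variable $Y$ satisfies $\Pr(Y\ge\lambda)=1-e^{-M(\lambda)/b}$ for all $\lambda\in I$. Then, for every $a>0$,*

$$
\Pr\big(Y\in I,\ M(Y)<ab\big)\le1-e^{-a}.
$$

***Proof of Lemma 2.*** The set $\Lambda=\{\lambda\in I:M(\lambda)<ab\}$ is either empty or an increasing countable union of half-lines $[\lambda,\infty)$ with $\lambda\in\Lambda$. Each of these contains $Y$ with probability at most $1-e^{-a}$. □

**Lemma 3.** *The randomized release is always safe. Conditionally on the history and the current cost functions, $\mathbb E[\delta]\ge r/(8L)$.*

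***Proof of Lemma 3.*** Safety follows from Lemma 1 i) and ii). For the second claim we may assume $r>0$. Then $l_m<l_s$ and $g\ge r/(2L)>0$.

Let $M(\lambda)=\sum_i(x_i-c_i^{<}(\lambda))_+$, which is non-increasing. Up to a null event, $f_i((x_i-\xi_i)_+)<\lambda$ holds exactly when $\xi_i>x_i-c_i^{<}(\lambda)$. Independence gives

$$
\Pr(\nu<\lambda)=e^{-M(\lambda)/g}\qquad\text{for }\lambda>\mu. \tag{4}
$$

We first show that $\Pr(\nu<l^*)\le1/e$. This is immediate if $l^*\le\mu$, so let $l^*>\mu$. Then $c_m^{<}(l^*)\ge c_m^{\le}(\mu)=x_m+g$. If $M(l^*)<g$, we would get

$$
\sum_i c_i^{<}(l^*)\ge1+g-M(l^*)>1,
$$

contradicting Lemma 1 ii). Hence $M(l^*)\ge g$, and (4) gives the claim.

Now suppose $\nu\ge l^*$. If $\nu$ equals $\mu$ or $l^*$, then $l_s-\nu\ge r/2>0$, and therefore

$$
\delta\ge x_s-c_s^{\le}(\nu)\ge\frac{l_s-\nu}{L}\ge\frac r{2L}.
$$

Otherwise $\nu>\max\{\mu,l^*\}$ and $\delta=M(\nu)$. For $a\in(0,1]$, Lemma 2 with $I=(\mu,\infty)$ thus gives

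$$
\Pr\Big(\delta<\frac{ar}{2L}\Big)\le\Pr(\nu<l^*)+\Pr\big(\nu>\mu,\ M(\nu)<ag\big)\le e^{-1}+1-e^{-a}.
$$

The lemma follows by integrating the tail of $\delta$, since

$$
\int_0^1\big(e^{-a}-e^{-1}\big)\,da=1-\frac2e>\frac14. \tag{5}
$$

□

Let $\delta_t$ be the size of the release in round $t$, with $\delta_t=0$ in inactive rounds. Let $\Delta_T=\sum_{t\le T}\delta_t$.

**Lemma 4.** *The deterministic release is safe, and its first $k$ calls use at most $2k$ probes. The total regret of the active rounds is at most $L(1+4\Delta_T)$.*

***Proof of Lemma 4.*** When the loop condition holds, every minimizer satisfies $f_s(u_s)\le l^*<f_s(x_s-\theta)$. Hence $0\le u_s<x_s-\theta$. This proves safety, and shows that $\theta$ is doubled only when $\theta<1$.

Since $\theta$ is a power of two, it never exceeds $1$. So there are no more doublings than halvings, and there is one halving per call. All but at most one probe per call lead to a doubling, which gives the probe count.

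Let $\theta_k$ be the scale at the end of call $k$, made in round $t$, and let $\theta_0=1$. On exit, either $\theta_k>x_s$ or $l^*\ge f_s(x_s-\theta_k)\ge l_s-L\theta_k$. In both cases $r_t\le L\theta_k$. Moreover, $\theta_k$ equals either $\theta_{k-1}/2$ or $2\delta_t$. Summing the inequality $\theta_k\le\theta_{k-1}/2+2\delta_t$ gives $\sum_{k\ge1}\theta_k\le1+4\Delta_T$. □

**Lemma 5.** *For every sequence of safe releases, the updates (3) satisfy*

$$
\Delta_T\le\frac{2}{1-\ln2}\Big(\ln(N+1)+\kappa_pP_T^{(p)}\Big).
$$

***Proof of Lemma 5.*** Let $\mathcal V=\{\boldsymbol v\in[1,\infty)^N:\sum_i v_i\le2N\}$, and define

$$
F(\boldsymbol v;\boldsymbol z,\boldsymbol\rho)=\sum_i\big[(z_i+2\rho_i)\ln v_i-\rho_i(v_i-1)\big],\qquad
\Phi(\boldsymbol z,\boldsymbol\rho)=\max_{\boldsymbol v\in\mathcal V}F(\boldsymbol v;\boldsymbol z,\boldsymbol\rho).
$$

We evaluate the potential $\Phi$ at $\boldsymbol z=\boldsymbol u-\boldsymbol w$, where $\boldsymbol u$ is a minimizer of the current round. Taking $\boldsymbol v=\boldsymbol 1$ shows that $\Phi\ge0$. Every $\boldsymbol v\in\mathcal V$ has $v_i\le N+1$, and initially $\boldsymbol\rho=\boldsymbol 0$. So the initial potential is at most $\max_{\boldsymbol v}\sum_i u_i\ln v_i\le\ln(N+1)$.

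*Step 1: the minimizer moves.* For finite $q$, the inequality $\ln y\le y/e$ gives $\ln v_i\le(q/e)v_i^{1/q}$. Hence

$$
\|(\ln v_i)_i\|_q\le(q/e)(2N)^{1/q}\le qN^{1/q}.
$$

For every $q$, this norm is also at most $N^{1/q}\ln(N+1)$. It is therefore at most $\kappa_p$, and Hölder's inequality gives

$$
\Phi(\boldsymbol z',\boldsymbol\rho)\le\Phi(\boldsymbol z,\boldsymbol\rho)+\kappa_p\|\boldsymbol z'-\boldsymbol z\|_p. \tag{6}
$$

*Step 2: load is released.* Put $\boldsymbol z^\circ=\boldsymbol z+\boldsymbol d$. We claim that $\Phi(\boldsymbol z^\circ,\boldsymbol\rho^\circ)\le\Phi(\boldsymbol z,\boldsymbol\rho)$.

Let $\boldsymbol v$ maximize $F(\cdot\,;\boldsymbol z^\circ,\boldsymbol\rho^\circ)$, and consider an index $i$ with $d_i>0$. Safety gives $z_i^\circ\le0$. The derivative of the $i$th summand is $(z_i^\circ+2\rho_i^\circ)/v_i-\rho_i^\circ$. It is non-positive for $v_i\ge2$, and for all $v_i\ge1$ if $\rho_i^\circ=0$. Lowering $v_i$ toward $1$ preserves membership in $\mathcal V$. For all such $i$, we may thus assume that $v_i\le2$, and that $v_i=1$ if $\rho_i^\circ=0$.

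Compare the summands at this $\boldsymbol v$ before and after the release. They agree if $d_i=0$ or $v_i=1$. In the remaining case $\rho_i^\circ=\rho_i-2d_i$, and the change is

$$
d_i\big(2(v_i-1)-3\ln v_i\big).
$$

The expression in parentheses is convex in $v_i$, vanishes at $1$, and equals $2-3\ln2<0$ at $2$. It is therefore non-positive on $[1,2]$, which proves the claim.

*Step 3: load is redistributed.* Suppose $\delta>0$. Put $\boldsymbol z^+=\boldsymbol z^\circ-\delta\boldsymbol\pi=\boldsymbol u-\boldsymbol w^+$, and let $\boldsymbol v$ now maximize $F(\cdot\,;\boldsymbol z^+,\boldsymbol\rho^+)$. Write $\chi(y)=y-1-\ln y$, which is non-negative, increasing and convex on $[1,\infty)$. Substitution gives

$$
\Phi(\boldsymbol z^\circ,\boldsymbol\rho^\circ)\ge F(\boldsymbol v;\boldsymbol z^\circ,\boldsymbol\rho^\circ)=\Phi(\boldsymbol z^+,\boldsymbol\rho^+)+\delta\sum_i\pi_i\chi(v_i). \tag{7}
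$$

We exhibit a probability vector $\boldsymbol\sigma$ with $\boldsymbol\sigma\le2\boldsymbol\pi$ and $\sum_i\sigma_iv_i\ge2$.

- If $\sum_iv_i=2N$, take $\sigma_i=1/N$.
- If $\sum_iv_i<2N$, take $\sigma_i=\rho_i^+/(S+\delta)$. Each $v_i$ can be increased within $\mathcal V$, so optimality gives $\rho_i^+v_i\ge z_i^++2\rho_i^+$. Summing and using $\sum_iz_i^+=0$ gives $\sum_i\sigma_iv_i\ge2$. Also $\rho_i^\circ\le2S\pi_i$, so $\rho_i^+\le(2S+\delta)\pi_i$ and $\sigma_i\le2\pi_i$.

By Jensen's inequality, $\sum_i\pi_i\chi(v_i)\ge\frac12\sum_i\sigma_i\chi(v_i)\ge\frac12\chi(2)$. Together with Step 2 and (7), this yields

$$
\Phi(\boldsymbol u-\boldsymbol w^+,\boldsymbol\rho^+)\le\Phi(\boldsymbol u-\boldsymbol w,\boldsymbol\rho)-\frac{1-\ln2}{2}\,\delta. \tag{8}
$$

If $\delta=0$, the state is unchanged and (8) is trivial.

Finally, fix minimizers $\boldsymbol u_1,\dots,\boldsymbol u_T$ attaining $P_T^{(p)}$. They may be chosen in hindsight, because safety holds for every minimizer. Apply (8) within each round and (6) between rounds. Summing, and using the two bounds on $\Phi$ above, proves the lemma. □

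We now complete the proof of Theorem 1. Let $K=\ln(N+1)+\kappa_pP_T^{(p)}$. Then $K\ge\ln3$, and Lemma 5 gives $\Delta_T\le6.52K$. An active round $t$ starts with $\Delta\le t/N-1$ and adds at most $1$, so also $\Delta_T\le T/N$.

By Lemma 1 iii), an inactive round has regret at most $L/N$. Every inactive round $t\le T$ satisfies $t<N(1+\Delta_T)$. The inactive rounds therefore contribute at most $L\min\{T/N,\ 1+\Delta_T\}$.

With the randomized release, Lemma 3 bounds the expected contribution of the active rounds by $8L\,\mathbb E[\Delta_T]$. Hence

$$
\mathbb E\big[\mathrm{Reg}^{\mathrm d}_T\big]\le L\min\{9T/N,\ 1+9\,\mathbb E[\Delta_T]\}\le60L\min\{T/N,\ \mathbb E[K]\}.
$$

With the deterministic release, an active round can occur only if $T/N\ge1$. Lemma 4 then gives

$$
\mathrm{Reg}^{\mathrm d}_T\le L\min\{6T/N,\ 2+5\Delta_T\}\le60L\min\{T/N,\ K\}.\qquad\square
$$

For a fixed cost sequence in which one allocation is optimal throughout, the bound is $O(L\log N)$ for every horizon, however the costs vary otherwise. For fixed $N$, it is sublinear whenever $P_T=o(T)$. Bounding the minimum by the geometric mean also gives $O(LN^{-1/4}\sqrt{T(1+P_T)})$.

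### B. Lower Bound

**Theorem 2.** *Let $N\ge2$, $T\ge1$, $L>0$, $P\ge0$ and $p\in[1,\infty]$. Consider any randomized algorithm, which may know these parameters and see all local functions after each round. There is a fixed sequence of costs $f_{i,t}(x)=Lx+b_{i,t}$, with $b_{i,t}\in\{0,L\}$ and $P_T^{(p)}\le P$, on which*

$$
\mathbb E\big[\mathrm{Reg}^{\mathrm d}_T\big]\ge\frac L{80}\min\Big\{\frac TN,\ \ln(N+1)+\kappa_pP\Big\}.
$$

*Proof.* Fix $k\in\{1,\dots,N-1\}$ and let $J=1+\lfloor Pk^{1/q}/2\rfloor$. Draw workers $I_1,I_2,\dots$ independently and uniformly. Divide time into phases, ending a phase as soon as $N-k$ distinct workers have been drawn in it. Let $X$ be the last round of phase $J$.

For $t\le X$, set $f_{i,t}(x)=L(x+\mathbf 1\{i=I_t\})$. After round $X$, repeat the costs of round $X$. For $t\le X$ we have $f_t(\boldsymbol x)=L(1+x_{I_t})$, so $r_t=Lx_{I_t,t}$.

The uniform allocation on the $k$ workers not drawn in a phase is optimal throughout that phase. Its $\ell_p$ norm is $k^{-1/q}$. Hence $P_T^{(p)}\le2(J-1)k^{-1/q}\le P$ for every outcome.

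The event $\{t\le X\}$ and the decision $\boldsymbol x_t$ are jointly independent of $I_t$. Since the regret of every round is non-negative,

$$
\mathbb E\big[\mathrm{Reg}^{\mathrm d}_T\big]\ge\frac LN\,\mathbb E[\min\{X,T\}].
$$

The variable $X$ is a sum of independent geometric variables. Its mean is $\bar X=JN(H_N-H_k)$, where $H_n$ is the $n$th harmonic number. The variance of each summand is at most its squared mean, so $\mathbb E[X^2]\le2\bar X^2$.

From $\min\{X,\bar X\}\ge X-X^2/(4\bar X)$ we get $\mathbb E[\min\{X,\bar X\}]\ge\bar X/2$. Since $\min\{X,T\}\ge\min\{1,T/\bar X\}\min\{X,\bar X\}$, it follows that

$$
\mathbb E\big[\mathrm{Reg}^{\mathrm d}_T\big]\ge\frac L2\min\Big\{\frac TN,\ J(H_N-H_k)\Big\}. \tag{9}
$$

We consider two values of $k$. For $k=1$,

$$
J(H_N-H_k)\ge H_N-1\ge H_N/3\ge\tfrac13\ln(N+1).
$$

For the second value, let $\beta=\min\{q,\ln(N+1)\}\ge1$ and $k=\lfloor(N+1)e^{-\beta}\rfloor$. Then $1\le k\le N-1$. Also $k\ge Ne^{-\beta}/2$, so $k^{1/q}\ge N^{1/q}/(2e)$. Moreover,

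$$
H_N-H_k\ge\ln\frac{N+1}{k+1}\ge\ln\frac{N+1}{2k}\ge\beta-\ln2\ge0.3\beta.
$$

As $J\ge Pk^{1/q}/2$, this choice gives $J(H_N-H_k)\ge0.3\kappa_pP/(4e)\ge\kappa_pP/37$.

The better of the two choices has $J(H_N-H_k)\ge(\ln(N+1)+\kappa_pP)/40$. Substituting in (9) proves the bound on average over the cost sequences, and hence for at least one of them. □

Theorems 1 and 2 show that, under the budget $P_T^{(p)}\le P$, the minimax dynamic regret is

$$
\Theta\big(L\min\{T/N,\ \log N+\kappa_pP\}\big),
$$

with absolute constants.

## VI. Unique Minimizers

The instances of Theorem 2 generally have many minimizers. When the minimizer is unique, a probe can also certify that a worker has too *little* load. The following variant uses this to remove the dependence on $N$.

Start from the equal split. After playing $\boldsymbol x$, keep it if $l_m=l_s$. Otherwise compute $\mu$ and $g$ by (2), and let

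$$
g'=\min\big\{g,\ x_s-(c_s^{\le}(\mu))_+\big\}.
$$

Keep $\boldsymbol x$ if $g'=0$. Otherwise proceed as follows.

1. The master draws $R$ with density $R^{-2}$ on $[1,\infty)$ and announces $h=g'R/\sqrt8$.
2. Each worker independently draws $\xi_i\ge0$ with $\Pr(\xi_i>a)=e^{-a^2/h^2}$. The master collects
$$
\nu^+=\max_if_i((x_i-\xi_i)_+),\qquad \nu^-=\min\{f_i(x_i+\xi_i):x_i+\xi_i\le1\},
$$
with $\min\emptyset=+\infty$, and probes both levels.
3. If $\nu^+>l^*$, every $x_i$ above $c_i^{<}(\nu^+)$ is lowered to that value. If $\nu^-\le l^*$, every $x_i$ below $c_i^{\le}(\nu^-)$ is raised to that value.
4. The next decision $\boldsymbol x^+$ is the Euclidean projection of the result onto $\mathcal F$.

Each worker again exchanges a constant number of scalars per round, and no parameter is needed.

**Theorem 3.** *Consider the problem of Section III-B under Assumption 1, and suppose that every $f_t$ has a unique minimizer on $\mathcal F$. Then this variant satisfies*

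$$
\mathbb E\big[\mathrm{Reg}^{\mathrm d}_T\big]\le128L\,\big(1+\mathbb E[P_T]\big).
$$

*Proof.* Fix a round, condition on the history and the current costs, and let $\boldsymbol u$ be the minimizer. Put $D=\|\boldsymbol x-\boldsymbol u\|_2$ and $D^+=\|\boldsymbol x^+-\boldsymbol u\|_2$. We will show that

$$
\mathbb E[D-D^+]\ge\frac r{128L}. \tag{10}
$$

*Structure of the minimizer.* We have $u_i=c_i^{\le}(l^*)$ for all $i$. Indeed, if $u_i<c_i^{\le}(l^*)$, then $u_i<1$, and moving a little load to $i$ from another worker would give a second minimizer. Consequently $f_i(y)\le l^*$ if and only if $y\le u_i$. In particular, $c_i^{\le}(\lambda)\le u_i$ whenever $\lambda\le l^*$.

*The scale $g'$.* If $l_m=l_s$, then $r=0$ and (10) holds. Otherwise we claim that

$$
r/(2L)\le g'\le D.
$$

For the left inequality, $g\ge r/(2L)$ by Lemma 1 iv). The other term in $g'$ either equals $x_s\ge r/L$ or is at least $(l_s-\mu)/L\ge r/(2L)$.

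For the right inequality, if $\mu\le l^*$ then $g\le u_m-x_m$. If $\mu>l^*$, then $u_s\le c_s^{\le}(\mu)$, so $g'\le x_s-u_s$. This proves the claim. If $g'=0$, then $r=0$ and (10) holds again, so assume $g'>0$.

*Progress for a given $h$.* Define

$$
M^+(\lambda)=\sum_i(x_i-c_i^{<}(\lambda))_+^2,\qquad M^-(\lambda)=\sum_i(c_i^{\le}(\lambda)-x_i)_+^2.
$$

Step 3 moves each coordinate toward $u_i$ without passing it, and the projection does not increase the distance to $\boldsymbol u$. Therefore

$$
D^2-(D^+)^2\ge M^+(\nu^+)\mathbf 1\{\nu^+>l^*\}+M^-(\nu^-)\mathbf 1\{\nu^-\le l^*\}, \tag{11}
$$

where a term is zero when its indicator is zero. Given $h$, independence yields

$$
\Pr(\nu^+\ge\lambda)=1-e^{-M^+(\lambda)/h^2},\qquad \Pr(\nu^-\le\lambda)=1-e^{-M^-(\lambda)/h^2}.
$$

The structure of the minimizer similarly gives

$$
\Pr(\nu^+>l^*)=1-e^{-\sum_i(x_i-u_i)_+^2/h^2},\qquad \Pr(\nu^-\le l^*)=1-e^{-\sum_i(u_i-x_i)_+^2/h^2}.
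$$

The last two sums add up to $D^2$. If $h^2\le D^2/2$, one of the two events in (11) thus has probability at least $1-1/e$. Apply Lemma 2 to the corresponding variable, $\nu^+$ or $-\nu^-$, with $I=\mathbb R$ and $b=h^2$. For $a\in(0,1]$, the right side of (11) is then at least $ah^2$ with probability at least $e^{-a}-e^{-1}$. By (5), its conditional expectation is at least $h^2/4$.

*Averaging over $h$.* The condition $h^2\le D^2/2$ means $R\le2D/g'$, and the right side of (11) is always non-negative. Hence

$$
\mathbb E\big[D^2-(D^+)^2\big]\ge\int_1^{2D/g'}\frac{g'^2R^2}{32}\,\frac{dR}{R^2}=\frac{g'(2D-g')}{32}\ge\frac{g'D}{32}.
$$

Since $D^2-(D^+)^2\le2D(D-D^+)$, we get $\mathbb E[D-D^+]\ge g'/64$, which proves (10).

Finally, the triangle inequality gives

$$
\sum_{t=1}^T\big(\|\boldsymbol x_t-\boldsymbol u_t\|_2-\|\boldsymbol x_{t+1}-\boldsymbol u_t\|_2\big)\le\|\boldsymbol x_1-\boldsymbol u_1\|_2+P_T\le1+P_T.
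$$

Taking expectations and applying (10) in each round proves the theorem. □

The term $LP_T$ cannot be improved beyond its constant. Take $f_{i,t}(x)=L(x+\mathbf 1\{i=I_t\}/(N-1))$ with independent uniform $I_t$. The unique minimizer is uniform on the workers other than $I_t$, and it moves by at most $\sqrt2/(N-1)\le3/N$ per round. Since $r_t\ge Lx_{I_t,t}$, every algorithm has expected regret at least $LT/N$, while $P_T\le3T/N$.

## VII. Conclusion

For non-decreasing Lipschitz local costs, we have determined the minimax dynamic regret of online min-max load balancing up to an absolute constant, for every $\ell_p$ path length. In the Euclidean case it is $\Theta(L\min\{T/N,\ \log N+\sqrt NP_T\})$. CORAL attains this rate in expectation with the same order of communication as DOLBIE, and without gradients, projections or tuning. For unique minimizers, a variant with projections removes the dependence on $N$.

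Our deterministic communication bound is only amortized. We leave open whether a deterministic algorithm can attain the optimal rate with a fixed number of probes in every round.
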